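# Networks on Barycentric Subdivisions Are Not Lipschitz Universal Approximators: Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous function on a polytope is a uniform limit of functions that are piecewise linear on iterated barycentric subdivisions. In this paper, we ask whether such approximants can be kept as regular as their target. The answer is negative in every dimension $n\ge2$ and for every non-affine $C^2$ target, whatever the number of subdivisions and the values at the vertices. In the plane, the least Lipschitz constant compatible with error $\epsilon$ has exact order $\epsilon^{-0.298\ldots}$, with an exponent given in closed form. In dimension $n$ it is $\epsilon^{-\Theta(n\log n)}$, and the critical Hölder exponent is $\Theta(1/(n\log n))$.

## 1. Introduction

The Universal Approximation Theorem has a differentiable version: networks with suitable smooth activations approximate a function together with its derivatives [11]. Control of derivatives matters because the Lipschitz constant measures how a network responds to perturbed inputs.

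Paluzo-Hidalgo, Gonzalez-Diaz and Gutiérrez-Naranjo [15] proposed a constructive approach to universal approximation, based on simplicial maps between iterated barycentric subdivisions. The later SIMAP layers [8] use the same subdivisions with trainable vertex values. Theorem 7 of [15] concerns the modulus of continuity $\rho$. For each *fixed* $\delta$, it gives an approximant $\mathcal N$ of $g$ with $\rho(\delta,\mathcal N)\le2\rho(\delta,g)$. Can a bound of this kind hold *for all $\delta$ at once*, as the error tends to zero?

For other triangulations it can. Hong and Kratsios [10] build regularity-preserving networks from Kuhn triangulations. Chambers, Dotterrer, Manin and Weinberger [6, Proposition 2.1] obtain Lipschitz simplicial approximations from regular subdivision schemes, and note that barycentric subdivision is not regular. Indeed, most of its triangles become flat [2, 7, 12]. This does not settle the question, since any good triangulation can be refined into flat triangles without losing a single approximant.

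The closest lower bounds come from finite elements. Babuška and Aziz [1], Oswald [14] and Kučera [13] show that long bands of adjacent flat triangles obstruct approximation in $H^1$. We borrow their idea that flat triangles make bending expensive. In place of bands we use recursive families of simplices, not necessarily adjacent, whose *projections* overlap. This covering condition resembles the one behind the blenders of Bonatti and Díaz [3].

In this paper, we prove that the Lipschitz constant must blow up polynomially for every non-affine $C^2$ target. We find the exact exponent in the plane (Theorem 2) and its order of growth with the dimension (Theorem 3). We know of no earlier result showing that it must be unbounded.

The remaining sections are arranged as follows. Section 2 fixes the notation, and Section 3 gives a general lower bound. Sections 4 and 5 apply it in the plane and in high dimension. Section 6 draws the consequences for moduli of continuity and Sobolev spaces. An example and open questions occupy Sections 7 and 8.

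## 2. Background

Throughout, $K$ is a finite simplicial complex whose underlying space $|K|$ is an $n$-dimensional convex polytope in $\mathbb R^n$, with $n\ge2$. The real function $g$ is $C^2$ near $|K|$ and is not affine on $|K|$. Positive constants $c,C$ may depend on $K$, $g$ and the exponent $\alpha$ below, but never on the error or on the approximant.

### 2.1. Barycentric Subdivisions

We write $\operatorname{Sd}^tK$ for the $t$-th barycentric subdivision and $m(\cdot)$ for the mesh. A *cell* is a simplex of some $\operatorname{Sd}^tK$. A *descendant of depth* $k\ge1$ of a cell $\sigma$ is a maximal simplex of $\operatorname{Sd}^k\sigma$. Descendants of depth one are *children*.

The notation $(p;a)$ stands for the simplex with *apex* $p$ and further vertices $p+a_1,\dots,p+a_d$. Its children containing $p$ are $(p;TP_\pi a)$, where $\pi$ is a permutation and
$$(P_\pi a)_i=a_{\pi(i)},\qquad (Ta)_k=\frac{a_1+\dots+a_k}{k+1}.$$

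### 2.2. Barycentric Networks

**Definition 1.** Let $V_t$ be the space of continuous real functions on $|K|$ that are affine on each simplex of $\operatorname{Sd}^tK$. A *barycentric network* is an element of $V=\bigcup_tV_t$.

Each coordinate of a simplicial map $|\operatorname{Sd}^{t_1}K|\to|\operatorname{Sd}^{t_2}L|$ lies in $V$, as does each input to the softmax of a SIMAP layer. Every element of $V$ is computed by a ReLU network with two hidden layers [5]. Our results concern the functions and do not depend on their implementation.

**Definition 2.** For $0<\alpha\le1$, put $[v]_\alpha=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\alpha$ and
$$H_\alpha(g,\epsilon)=\inf\{[v]_\alpha:\ v\in V,\ \|g-v\|_\infty\le\epsilon\}.$$

No bound is placed on the size of $v$. All estimates for $H_\alpha(g,\epsilon)$ are asserted for sufficiently small $\epsilon>0$. Our upper bounds come from the standard interpolation estimate.

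**Proposition 1.** *Suppose that $m(\operatorname{Sd}^tK)\le C\mu^t$, and that the barycentric coordinates of all $n$-simplices of $\operatorname{Sd}^tK$ have gradients of length at most $CM^t$, where $0<\mu<1<M$. Then*
$$H_\alpha(g,\epsilon)\le C(1+\epsilon^{1-\alpha\theta}),\qquad\theta=\frac{\log M}{2\log(1/\mu)}.$$

*Proof.* Let $v\in V_t$ interpolate $g$ at the vertices. Consider an $n$-simplex of diameter $D$, and let $B\ge1/D$ bound the gradients of its barycentric coordinates. Subtracting the first-order Taylor polynomial at a vertex gives $|v-g|\le CD^2$ and $|\nabla(v-g)|\le CD^2B$ on that simplex. Take the least $t$ for which the resulting error bound $C\mu^{2t}$ is at most $\epsilon$. By convexity of $|K|$, we have $[v-g]_1\le C\epsilon^{1-\theta}$. Now apply $[f]_\alpha\le(2\|f\|_\infty)^{1-\alpha}[f]_1^\alpha$ to $f=v-g$. ∎

## 3. Barycentric Networks and Thin Simplices

In this section, we show that a network of moderate Hölder constant is almost affine along certain thin cells, however often they are subdivided. Fix a linear form $\ell$ on $\mathbb R^n$, called *height*.

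**Definition 3.** A *needle* is a cell $\sigma$ together with an oriented segment $[p_\sigma,q_\sigma]\subset\sigma$, its *axis*, on which $\ell$ is not constant. Let $I_\sigma$ be the image of the axis under $\ell$, and $r_\sigma$ the length of $I_\sigma$. Let $\gamma_\sigma(y)$ be the point of height $y$ on the line through the axis. The *thickness* of $\sigma$ is
$$h_\sigma=\max_{x\in\sigma}|x-\gamma_\sigma(\ell(x))|.$$

**Definition 4.** An *$\alpha$-system* is a set of needles in which each needle $\sigma$ is assigned at most six *successors*. These are descendants of $\sigma$ that belong to the set. For some fixed $\kappa,\eta\in(0,1)$ we require:

- **(N1)** $\kappa r_\sigma\le r_\tau\le(1-\kappa)r_\sigma$ for each successor $\tau$;
- **(N2)** every subinterval of $I_\sigma$ of length at most $\kappa r_\sigma$ lies in $I_\tau$ for some successor $\tau$;
- **(N3)** $\sum_\tau h_\tau^\alpha/r_\tau\le\eta\,h_\sigma^\alpha/r_\sigma$, where the sum runs over the successors.

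Fix a nonzero smooth function $\phi:\mathbb R\to[0,1]$ supported in $(0,1)$. We measure bending along a needle by
$$D_\sigma(v)=\int_0^1v\big(p_\sigma+s(q_\sigma-p_\sigma)\big)\,\phi''(s)\,ds.$$

**Theorem 1.** *For every needle $\sigma_0$ of an $\alpha$-system and every $v\in V$,*
$$|D_{\sigma_0}(v)|\le C\,[v]_\alpha\,h_{\sigma_0}^\alpha,$$
*where $C$ depends only on $\kappa$, $\eta$ and $\phi$.*

*Proof.* We work in the tree of successor sequences starting at $\sigma_0$. To each node $\sigma$ we attach a smooth function $\phi_\sigma$ supported in $I_\sigma$, beginning with
$$\phi_{\sigma_0}(y)=\phi\left(\frac{y-\ell(p_{\sigma_0})}{\ell(q_{\sigma_0}-p_{\sigma_0})}\right).$$

Given $\phi_\sigma$, take a smooth partition of unity of $\mathbb R$ by translates of a fixed bump, rescaled so that the supports have length $\kappa r_\sigma$. By (N2), each bump meeting $I_\sigma$ can be assigned to a successor $\tau$ such that $I_\tau$ contains the part of its support lying in $I_\sigma$. Let $\chi_\tau$ be the sum of the bumps assigned to $\tau$, and put $\phi_\tau=\phi_\sigma\chi_\tau$. Then
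$$\sum_\tau\phi_\tau=\phi_\sigma,\qquad\operatorname{supp}\phi_\tau\subset I_\sigma\cap I_\tau.$$

Each factor in the product defining $\phi_\tau$ takes values in $[0,1]$. Its first two derivatives are bounded by $C/r$ and $C/r^2$, where $r$ is the length associated with $\sigma$ or with one of its ancestors. By (N1), these lengths increase geometrically towards the root. The product rule therefore gives $|\phi_\tau''|\le C/r_\sigma^2$, and so $\int|\phi_\tau''|\le C/r_\sigma$, uniformly over the tree.

Put $\Lambda_\sigma=\int_{I_\sigma}(v\circ\gamma_\sigma)\,\phi_\sigma''$. For $y\in I_\sigma\cap I_\tau$, the point $\gamma_\tau(y)$ lies in $\sigma$ and has height $y$. Hence it is within $h_\sigma$ of $\gamma_\sigma(y)$, and
$$\Big|\Lambda_\sigma-\sum_\tau\Lambda_\tau\Big|=\Big|\sum_\tau\int(v\circ\gamma_\sigma-v\circ\gamma_\tau)\,\phi_\tau''\Big|\le C[v]_\alpha\frac{h_\sigma^\alpha}{r_\sigma}.$$

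If $v\in V_t$, then $v$ is affine on every needle $\sigma$ of generation $t$, so $\Lambda_\sigma=0$ for those needles. Summing over the earlier generations and using (N3), we obtain
$$|\Lambda_{\sigma_0}|\le\frac{C[v]_\alpha}{1-\eta}\,\frac{h_{\sigma_0}^\alpha}{r_{\sigma_0}}.$$
Finally, $\Lambda_{\sigma_0}=D_{\sigma_0}(v)/r_{\sigma_0}$. ∎

Next, we locate a place where the target does bend.

**Proposition 2.** *There is an $n$-dimensional cell $\Delta$ with a vertex $p$ such that the Hessian $R=D^2g(p)$ satisfies $|R(x-p,x-p)|\ge c|x-p|^2$ for all $x\in\Delta$.*

*Proof.* Vertices of cells are dense, so some $n$-dimensional cell $(p;a)$ has $R\neq0$. The quadratic form $R$ is nonzero at some $a_i$ or some $a_i+a_j$. Each of these is the direction of an edge at $p$ of a child. After passing to a child and reordering, we may assume $R(a_1,a_1)\neq0$.

The matrix $T$ is triangular with simple dominant eigenvalue $1/2$. The corresponding right and left eigenvectors are $(1,2,\dots,n)$ and $(1,0,\dots,0)$. Hence $2^j(T^ja)_k\to ka_1$. For large $j$, all the numbers $R((T^ja)_k,(T^ja)_l)$ have the same strict sign, and $\Delta=(p;T^ja)$ works. ∎

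**Proposition 3.** *Let $\Delta$ and $p$ be as in Proposition 2, and let $\theta>0$. Suppose an $\alpha$-system contains needles $\sigma_0,\sigma_1,\ldots\subset\Delta$, each a successor of the previous one, with $p_{\sigma_j}=p$ and $h_{\sigma_j}\le Cr_{\sigma_j}^{2\theta}$. Then $H_\alpha(g,\epsilon)\ge c\,\epsilon^{1-\alpha\theta}$.*

*Proof.* The vectors $w_j=q_{\sigma_j}-p$ tend to zero and satisfy $|w_j|\ge cr_{\sigma_j}$. Taylor's formula gives
$$D_{\sigma_j}(g)=R(w_j,w_j)\int\phi+o(|w_j|^2).$$
Thus $|D_{\sigma_j}(g)|\ge c_1r_{\sigma_j}^2$ for large $j$, with $c_1>0$.

Take the largest $j$ with $c_1r_{\sigma_j}^2\ge2\epsilon\int|\phi''|$. This index tends to infinity as $\epsilon\to0$, and (N1) gives $r_{\sigma_j}^2\le C\epsilon$. If $v\in V$ and $\|g-v\|_\infty\le\epsilon$, Theorem 1 yields
$$\epsilon\int|\phi''|\le|D_{\sigma_j}(v)|\le C[v]_\alpha h_{\sigma_j}^\alpha\le C[v]_\alpha\,\epsilon^{\alpha\theta}.\qquad∎$$

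## 4. The Sharp Rate in the Plane

In this section, we build a system of triangles. Put
$$\lambda=\frac{1+\sqrt7}{6},\qquad\theta_2=\frac{\log(6\lambda)}{2\log(1/\lambda)}=\frac{\log(\sqrt7+1)}{2\log(\sqrt7-1)}=1.298\ldots$$

Consider an ordered triangle $(p,z,q)$ whose heights are strictly monotone. Its axis is $[p,q]$, its *type* is $(u,w)=(|\ell(z-p)|,|\ell(q-p)|)$, and its *shape* is $x=u/w$. For $1/2<x<1$ we use three of its children, where $o$ denotes the barycenter.

| Move | Ordered child | Type | Shape |
|---|---|---|---|
| $S$ | $(p,\frac{p+q}2,o)$ | $(\frac w2,\frac{u+w}3)$ | $\frac3{2+2x}$ |
| $F$ | $(q,o,\frac{p+q}2)$ | $(\frac{2w-u}3,\frac w2)$ | $\frac{4-2x}3$ |
| $G$ | $(o,\frac{z+q}2,q)$ | $(\frac{u+w}6,\frac{2w-u}3)$ | $\frac{1+x}{4-2x}$ |

All three moves keep the shape in $(1/2,1)$. The moves $S$ and $F$ also map $X=[3/4,6/7]$ into itself. Words in the moves are read from left to right.

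**Proposition 4.** *For $0.999\le\alpha\le1$, the triangular cells with shape in $X$ form an $\alpha$-system in which the $S$-child is always a successor.*

*Proof.* Let $\sigma$ have shape $x\in X$, and rescale heights affinely so that $p,z,q$ have heights $0,x,1$. The barycenters of $\sigma$ and of its $F$-child have heights $b=(1+x)/3$ and $b'=(11+2x)/18$. The word $SSS$ sends the type $(u,w)$ to $\big(\frac{2u+5w}{36},\frac{5u+8w}{54}\big)$. This gives our first four successors.

| Word | Depth $k$ | Length $l$ | Interval |
|---|---|---|---|
| $S$ | 1 | $(1+x)/3$ | $[0,b]$ |
| $GSSS$ | 4 | $(37-11x)/324$ | $[b,b+l]$ |
| $FGSSS$ | 5 | $(67+22x)/1944$ | $[b'-l,b']$ |
| $FS$ | 2 | $(7-2x)/18$ | $[b',1]$ |

The shape after $GSSS$ is $3(11-4x)/(37-11x)\in[0.82,0.84]$. Hence all four shapes lie in $X$. The two middle lengths exceed $0.085$ and $0.042$, while $b'-b=(5-4x)/18\le1/9$. Therefore every subinterval of $[b,b']$ of length at most $0.01$ lies in one of the two middle intervals.

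Two more successors cover the junctions $b$ and $b'$. Suppose a height has relative position $y\in[0.05,0.95]$ along the axis of a triangle with shape in $X$. If $y\le0.55$, apply $S$, after which the relative position lies in $[y,12y/7]$. Otherwise apply $F$, after which it is $2(1-y)$. In both cases it stays in $[0.05,0.95]$, and the length is multiplied by at least $1/2$.

Twelve such steps, starting from $b$ and from $b'$ respectively, give the two remaining successors. Their lengths are at least $2^{-12}$, and their intervals contain the $2^{-17}$-neighborhoods of $b$ and $b'$. Thus (N1) and (N2) hold with $\kappa=2^{-17}$.

It remains to check (N3). Within the plane of $\sigma$, the area of a needle $\tau$ is a fixed multiple of $h_\tau r_\tau$. Each subdivision divides areas by six. A successor of depth $k$ and relative length $l$ therefore satisfies
$$\frac{h_\tau}{h_\sigma}=\frac1{6^kl},\qquad\frac{h_\tau^\alpha/r_\tau}{h_\sigma^\alpha/r_\sigma}=\frac{(6^kl)^{1-\alpha}}{6^kl^2}.\tag{1}$$
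The sum of $6^{-k}l^{-2}$ over the first four successors is
$$\Psi(x)=\frac3{2(1+x)^2}+\frac{81}{(37-11x)^2}+\frac{486}{(67+22x)^2}+\frac9{(7-2x)^2}.$$
This function is convex on $X$, with $\Psi(3/4)<0.956$ and $\Psi(6/7)<0.930$. The junction successors add at most $2(2/3)^{12}<0.016$. Since $(6^kl)^{1-\alpha}\le6^{0.012}<1.022$, condition (N3) holds with $\eta=0.972\cdot1.022<1$. ∎

For a matching upper bound, the classical mesh estimate $(2/3)^t$ is too weak. We improve it by exhibiting an extremal seminorm, as is usual for joint spectral radii.

**Proposition 5.** *If $n=2$, then $m(\operatorname{Sd}^tK)\le2\lambda^t\,m(K)$.*

*Proof.* Let $\beta=1/(3\lambda)=2\lambda-2/3\in(0,1)$. Given a unit linear form with values $y_0,y_1,y_2$ at the vertices of a triangle, put
$$\nu=\max_{\{i,j,k\}=\{0,1,2\}}\big(|y_k-y_i|+\beta|y_j-y_i|\big).$$
This lies between the range of the three values and twice that range. It suffices to show that passing to a child multiplies $\nu$ by at most $\lambda$.

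Normalize nonconstant values to $0,x,1$ with $1/2\le x\le1$, so that $\nu=1+\beta x$. The value of $\nu$ on each child is convex in $x$, so only the endpoints need checking.

For $x=1/2$, every child has range at most $1/2$. Its value is at most $(1+\beta)/2=\lambda(1+\beta/2)$.

For $x=1$, the children carry the values $(0,\frac12,\frac23)$, $(1,\frac12,\frac23)$ or $(1,1,\frac23)$. In each case $\nu\le2/3+\beta/2=\lambda(1+\beta)$. ∎

**Theorem 2.** *For every $n\ge2$ and $0.999\le\alpha\le1$, we have $H_\alpha(g,\epsilon)\ge c\,\epsilon^{1-\alpha\theta_2}$. For $n=2$ this is sharp up to a constant factor. In particular, in the plane,*
$$c\,\epsilon^{1-\theta_2}\le H_1(g,\epsilon)\le C\,\epsilon^{1-\theta_2}.$$

*Proof.* Take a triangular face $\sigma_0$ of $\Delta$ containing $p$. Choose $\ell$ so that its vertices have heights $0,x_*,1$ relative to $p$, where $x_*=(\sqrt7-1)/2\in X$. The move $S$ preserves the apex and the shape $x_*$, and multiplies the length by $\lambda$. After $j$ such moves, (1) gives
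$$r_{\sigma_j}=\lambda^j,\qquad h_{\sigma_j}=(6\lambda)^{-j}h_{\sigma_0}=h_{\sigma_0}\,r_{\sigma_j}^{2\theta_2}.$$
Propositions 3 and 4 give the lower bound.

For $n=2$, the triangles of $\operatorname{Sd}^tK$ have area at least $c\,6^{-t}$ and diameter at most $C\lambda^t$. Their altitudes are therefore at least $c(6\lambda)^{-t}$. Apply Proposition 1 with $\mu=\lambda$ and $M=6\lambda$. ∎

## 5. Growth with the Dimension

In this section, we construct $d$-dimensional needles that lose only a fraction $O(1/d)$ of their length per subdivision, while their thickness falls by a power of $d$. Here $d$ is a sufficiently large multiple of four. The symbols $O(\cdot)$ and $o(1)$ refer to $d\to\infty$ and are uniform in everything else.

For $y\in\mathbb R^d$, let $\bar y$ be its mean and let $\|y\|^2=\frac1d\sum_k|y_k|^2$. We use the same notation when the entries are vectors. Hardy's inequality [9, Theorem 326] states that $\sum_k\big(\frac1k\sum_{i\le k}|y_i|\big)^2\le4\sum_ky_k^2$, so $\|T\|\le2$. Also $\|T\mathbf 1-\mathbf 1\|\le d^{-1/2}$, where $\mathbf 1=(1,\dots,1)$.

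**Definition 5.** A permutation $\pi$ of $\{1,\dots,d\}$ is *interlacing* if it satisfies three conditions:

- it maps the odd numbers onto the integers in $(d/2,d]$;
- it maps the even numbers up to $d/2$ onto the integers in $(d/4,d/2]$;
- $\pi(d+2-2j)=j$ for $1\le j\le d/4$.

The last condition places the vertices nearest the apex late in the order. This keeps the cell long.

**Proposition 6.** *If $\pi$ is interlacing, then $TP_\pi$ has spectral radius at least $1-56/d$.*

*Proof.* Put $u=\mathbf 1-\delta$, where
$$\delta_k=\begin{cases}\dfrac3{2(k+1)},&k\le d/4,\\[2mm]0,&d/4<k\le d/2,\\[1mm]\dfrac3d\log\dfrac d{d+1-k},&k>d/2.\end{cases}$$
Then $u_k\ge1/4$, and
$$1-(TP_\pi u)_k=\frac1{k+1}+\frac1{k+1}\sum_{i\le k}\delta_{\pi(i)}.$$

The terms with $\pi(i)>d/2$ sum to at most $\frac3d\sum_{j\le k}\log(d/j)\le\frac{3k}d\log(ed/k)$. Since $3\log(es)\le s/4+8$ for $s\geq1$, their contribution after division by $k+1$ is at most $\frac1{2(k+1)}+\frac8d$.

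Terms with $\pi(i)\le d/4$ occur only when $k>d/2$. Their indices $j=\pi(i)$ satisfy $(d+2-k)/2\le j\le d/4$, so they sum to at most $\frac32\log\frac d{d+1-k}$. After division by $k+1$, they contribute at most $\delta_k$.

For $k>d/4$ we have $\frac3{2(k+1)}\le\frac6d$. Hence $1-(TP_\pi u)_k\le\delta_k+14/d$ for all $k$. It follows that $TP_\pi u\ge(1-56/d)u$ entrywise. The matrix is nonnegative, so iterating this inequality proves the claim. ∎

The freedom left in Definition 5 is used to make the cell thin.

**Proposition 7.** *For some interlacing $\pi$, the matrix $A=(TP_\pi)^3$ satisfies*
$$\|Ay-\overline{Ay}\,\mathbf 1\|=O(d^{-1/2}\log d)\,\|y\|\qquad(y\in\mathbb R^d).$$

*Proof.* Choose $\pi$ uniformly among the interlacing permutations. Write $P=P_\pi$, $E=\mathbb E P$ and $L=\sum_{k\le d}k/(k+1)^2\le\log(d+1)$.

The $k$-th partial sum of $(P-E)y$ consists of two independent centered sums of samples without replacement. Their total size is at most $k$, and each population has mean square at most $4\|y\|^2$. The variance is therefore at most $4k\|y\|^2$, which gives
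$$\mathbb E\|T(P-E)y\|^2\le\frac{4L}d\|y\|^2.$$
Apply this to the columns of $T$, whose squared Hilbert–Schmidt norm is $L$. We find a $\pi$ with $\|T(P-E)T\|\le2L/\sqrt d$. The identity
$$TPTPT-TETET=[T(P-E)T]PT+TE[T(P-E)T]$$
then shows that $\|A-(TE)^2TP\|=O(d^{-1/2}\log d)$.

It remains to show that $(TE)^2y$ is within $O(d^{-1/2})$ of a constant vector when $\|y\|\le1$. The first $d/2$ entries of $Ey$ alternate between two bounded numbers. If $s$ is their average, then $(TEy)_k=s+O(1/k)$ for $k\le d/2$. Thus $TEy$ is within $O(d^{-1/2})$ of a vector $z$ of bounded norm whose first $d/2$ entries equal $s$.

Now *all* entries of $Ez$ alternate between two bounded numbers, namely the mean of the second half of $z$, and $s$. Hence $TEz$ is within $O(d^{-1/2})$ of a constant vector. Since $\|TE\|\le2$, the same holds for $(TE)^2y$. ∎

Fix this $A$, and let $\mu$ be its spectral radius. By Proposition 6, and because all row sums of $A$ are below one, $1-168/d\le\mu<1$. Let $N$ be the least integer with $\mu^N\le0.9$. Then
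$$N\ge d/1680,\qquad\mu^N=0.9+o(1).$$

By the Perron–Frobenius theorem, there is a nonnegative vector $\omega$ with $A\omega=\mu\omega$ and $\bar\omega=1$. Put $Qy=y-\bar y\,\omega$. Proposition 7 gives $\|\omega-\mathbf 1\|=O(d^{-1/2}\log d)$. It follows that $\|Q\|=O(1)$ and, for large $d$, that $\|QA\|\le d^{-1/3}$. We then have
$$\|QA^jy\|\le d^{-j/3}\|Qy\|,\qquad\overline{A^jy}=\mu^j\big(\bar y+O(\|Qy\|)\big).\tag{2}$$
The first estimate follows from $QA=QAQ$. The second follows by dividing the identity $\overline{A^{j+1}y}=\mu\,\overline{A^jy}+\overline{AQA^jy}$ by $\mu^{j+1}$ and summing a geometric series.

**Definition 6.** A $d$-dimensional cell $(p;a)$ with height vector $y=(\ell(a_k))_k$ is *balanced* if $\bar y>0$ and $\|Qy\|\le d^{-1/3}\bar y$. Its axis is $[p,p+\frac34\bar a]$.

**Proposition 8.** *Let $\theta=\frac1{10}N\log d$. If $\alpha\theta\ge1$, the balanced cells form an $\alpha$-system. Each $\sigma$ has a successor $\tau$ with the same apex, with $r_\tau\ge0.8\,r_\sigma$ and $h_\tau\le e^{-5\theta/2}h_\sigma$.*

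*Proof.* Let $\sigma=(p;a)$ be balanced. Normalize heights so that $p$ has height zero and $\bar y=1$. Then $I_\sigma=[0,0.75]$ and $\|y-\mathbf 1\|=o(1)$. The first successor is $\tau_0=(p;A^Na)$.

For the second, choose $k$ with $y_k=1+o(1)$, and take a child at $p$ whose permutation puts $k$ first. Its height vector is within $o(1)$ of $\mathbf 1$ in norm, and its vertex $p'=p+a_k/2$ has height $1/2+o(1)$. Write this child as $(p';a')$, with $p'$ as the apex. The old apex affects only one coordinate, so the new height vector is within $o(1)$ of $\frac12\mathbf 1$ in norm. Put $\tau_1=(p';A^Na')$.

By (2), both successors are balanced, and their height vectors have means $0.9+o(1)$ and $0.45+o(1)$. Up to errors $o(1)$ in the endpoints,
$$I_{\tau_0}=[0,\,0.675],\qquad I_{\tau_1}=[0.5,\,0.8375].$$
Thus (N1) and (N2) hold with $\kappa=1/20$.

To estimate thickness, let $\xi$ be the derivative of $\gamma_\sigma$. Each entry of $a$ or $a'$ is a difference of two points of $\sigma$. It therefore equals its height times $\xi$, plus a vector of length at most $2h_\sigma$. Let $z$ be the list of these error vectors. The edge vectors of the corresponding successor $\tau$ are $y^\tau_k\xi+z^\tau_k$, where $y^\tau$ is its height vector and $z^\tau=A^Nz$. The deviations of its vertices from its axis line form the list
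$$z^\tau-y^\tau\,\frac{\overline{z^\tau}}{\overline{y^\tau}}=Qz^\tau-(Qy^\tau)\,\frac{\overline{z^\tau}}{\overline{y^\tau}}.$$
Here $|\overline{z^\tau}|\le2h_\sigma$, since $A$ is nonnegative with row sums below one. By (2), the list has norm $O(d^{-N/3})h_\sigma$. Its largest entry is at most $\sqrt d$ times its norm, and thickness is attained at a vertex. For large $d$ we conclude that
$$h_\tau\le d^{-N/4}h_\sigma=e^{-5\theta/2}h_\sigma.$$
Since $r_\sigma/r_{\tau_0}+r_\sigma/r_{\tau_1}\le4$, condition (N3) holds with $\eta=4e^{-5/2}<1$. ∎

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $n\ge2$ and $0<\alpha\le1$,*
$$c\,\epsilon^{\,1-c_0\alpha n\log n}\le H_\alpha(g,\epsilon)\le C\big(1+\epsilon^{\,1-2\alpha n\log n}\big).$$

*Proof.* For $n$ at least an absolute constant $n_0$, Proposition 8 applies with $d=4\lfloor n/4\rfloor$. Choose $c_0$ so that $\theta\ge c_0n\log n$ for $n\ge n_0$, and $c_0n\log n\le1$ for $n<n_0$.

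If $c_0\alpha n\log n\le1$, the lower bound holds because $g$ is not constant, so that $H_\alpha(g,\epsilon)\ge c$. Otherwise $n\ge n_0$ and $\alpha\theta\ge1$. Take a $d$-dimensional face $\sigma_0=(p;a)$ of $\Delta$, and choose $\ell$ with $\ell(a_k)=\omega_k$. This face is balanced. Following the successors with apex $p$ gives
$$r_{\sigma_j}\ge0.8^jr_{\sigma_0},\qquad h_{\sigma_j}\le e^{-5\theta j/2}h_{\sigma_0}\le Cr_{\sigma_j}^{2\theta}.$$
Proposition 3 gives the lower bound.

For the upper bound, let $b_0,\dots,b_n$ be the barycentric coordinates of a simplex. After reordering, those of a child are $(k+1)(b_k-b_{k+1})$, with $b_{n+1}=0$ [8, Lemma 3.4]. Proposition 1 therefore applies with $M=2n+2$ and the classical mesh ratio $n/(n+1)$. The resulting exponent is at most $\frac{n+1}2\log(2n+2)\le2n\log n$. ∎

## 6. Modulus of Continuity of the Network

We now return to the question in the introduction. Recall that $\rho(\delta,v)=\sup\{|v(x)-v(y)|:|x-y|\le\delta\}$.

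**Corollary 1.** *There are no constant $C$ and sequence $v_j\in V$ converging uniformly to $g$ such that $\rho(\delta,v_j)\le C\rho(\delta,g)$ for all $j$ and $\delta$. Moreover, let $\alpha_*$ be the supremum of the exponents $\alpha$ for which $g$ is a uniform limit of barycentric networks with bounded $\alpha$-Hölder constants. Then*
$$\frac1{2n\log n}\le\alpha_*\le\min\Big\{0.999,\ \frac1{c_0\,n\log n}\Big\}.$$

*Proof.* Since $g$ is Lipschitz, such a sequence would have bounded Lipschitz constants, contrary to Theorem 2. The bounds on $\alpha_*$ follow from Theorems 2 and 3. ∎

**Remark 1.** The lower bounds apply to simplicial maps into any geometric complex, by considering a non-affine coordinate of the target. The upper bounds use arbitrary vertex values, but the order $n\log n$ is also attained by simplicial maps into a subdivided segment containing $g(|K|)$.

To see this, subdivide the segment with a step $s\ge[g]_1\,m(\operatorname{Sd}^tK)$ of order $(n/(n+1))^t$, and round the vertex values of $g$ down to the grid. The vertices of each simplex go to at most two consecutive grid points, so this is a vertex map. The induced map has error $O(s)$ and Lipschitz constant $O(s(2n+2)^t)$. This gives the upper bound of Theorem 3 with $4$ in place of $2$.

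The spaces $V_t$ are also nested finite element spaces with mesh tending to zero. Nevertheless, their union can miss every non-affine smooth function in a Sobolev norm.

**Corollary 2.** *If $1000n\le p\le\infty$, the closure of $V$ in $W^{1,p}$ contains no non-affine $C^2$ function. For all sufficiently large $n$, the same holds for every $p\ge n+1$.*

*Proof.* By Morrey's embedding [4, Corollary 9.14], convergence in $W^{1,p}$ with $p>n$ implies uniform convergence with bounded Hölder constants of exponent $\alpha=1-n/p$. In the first case $\alpha\ge0.999$, and Theorem 2 applies. In the second, $\alpha\ge1/(n+1)>1/(c_0n\log n)$, and Theorem 3 applies. ∎

## 7. Example

Let $|K|$ be the triangle with vertices $(0,0)$, $(4/5,1)$ and $(1,0)$, and let $g(x_1,x_2)=x_1^2$. Take $\ell=x_1$, so that the shape is $4/5$. The four main successors in Proposition 4 are listed below, with rounded values.

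| Word | Projection | Weight $6^{-k}l^{-2}$ |
|---|---|---|
| $S$ | $[0,\ 0.6]$ | $0.463$ |
| $GSSS$ | $[0.6,\ 0.687]$ | $0.102$ |
| $FGSSS$ | $[0.656,\ 0.7]$ | $0.068$ |
| $FS$ | $[0.7,\ 1]$ | $0.309$ |

Together with the two junction triangles, the total weight is below $0.96$. The simpler cover by $S$ and $F$ has weight about $1.13$, which is why deeper descendants are needed.

The function $g$ is $2$-Lipschitz. By Theorem 2, its best barycentric approximants with error $10^{-j}$ have Lipschitz constant of order $(10^{\theta_2-1})^j$, where $10^{\theta_2-1}\approx1.99$. In the long run, each additional digit of accuracy nearly doubles the Lipschitz constant.

## 8. Conclusion

In dimension at least two, approximation on iterated barycentric subdivisions forces a loss of regularity that neither further subdivision nor training of the vertex values can remove. Plain interpolation already attains the optimal rate in the plane, and the optimal order of the exponent in high dimension. When Lipschitz control is needed, the subdivision scheme itself must be replaced, for instance by those used in [6, 10].

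Three questions remain open. We have not found the exact Lipschitz exponent for $n\ge3$. In the plane, our results place the critical Hölder exponent only between $1/\theta_2=0.770\ldots$ and $0.999$. Finally, Corollary 2 does not decide whether $V$ is dense in $H^1$ in every dimension.
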